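# Optimal All-To-All Broadcast In Logarithmically Many Steps For Every Large Degree

Claude

*Autonomous unpublished manuscript*

*Abstract*—An all-to-all broadcast is called optimal here when indivisible data follow shortest paths without waiting, no node receives a datum twice, and all links carry the same load at every step. At fixed degree, the tori and Frobenius graphs which allow such a broadcast need a number of steps polynomial in the number $N$ of nodes. This paper asks whether that slowness is unavoidable. It is proved that every sufficiently large degree $d$ has infinitely many vertex-transitive networks with an optimal broadcast of at most $71\log_d N$ steps, which is within a constant factor of the Moore bound. When $d\ge 32$ is a power of 2, $(1+o(1))\log_{d/8+1}N$ steps suffice.

## I. INTRODUCTION

In an all-to-all broadcast, each processor of an interconnection network has to deliver one datum to all the others. Its cost depends on the number of exchange steps and on the load of the busiest link at each step.

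Jung and Sakho [1] studied broadcasts which waste nothing: routes are shortest, there are no duplicates, and the links are equally loaded throughout. They found that the $k$-ary $n$-dimensional torus allows such a broadcast exactly when $k$ is odd and $n$ is a power of 2. The broadcast then lasts about $nN^{1/n}/2$ steps.

A network of degree $d$ and diameter $D$ is only subject to the Moore bound, which gives $D\ge\log_d(N-1)$. It is therefore natural to ask *whether a network of fixed degree can have both an optimal broadcast and a logarithmic diameter*. The main difficulty is arithmetic: the number of nodes at each positive distance from a given node has to be a multiple of $d$.

This paper answers positively for all sufficiently large degrees, including prime ones. For large powers of 2, the ratio to the Moore bound is close to 1.

Section II reviews the related works and Section III formulates the problem. Section IV studies the basic network used later. Section V gives two constructions and combines them into the main theorem. Section VI concludes.

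## II. RELATED WORKS

Earlier works reach equal link loads in three ways.

The first is symmetry. Bermond, Kodate and Pérennes [2] used rotations without fixed points. Zhou [3] extended this to first-kind Frobenius graphs; see also [4], [5]. These are Cayley graphs with a group of group automorphisms that is regular on the generators and acts freely on the non-identity elements. They satisfy Proposition 1 below and include the optimal tori of [1].

This method cannot give a logarithmic diameter. The underlying group has a fixed-point-free automorphism of prime order at most $d$. It is therefore nilpotent [6], of class bounded in terms of $d$ [7]. Free nilpotent groups have polynomial growth [8], so $N\le CD^{C}$ with $C=C(d)$. We know of no earlier family of fixed degree with optimal broadcasts in which $N$ is superpolynomial in $D$.

The second way is to let data wait, as in the protocols of [2], [9] which send one datum per link and step.

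The third way is to split the data. Zhao et al. [10] balance breadth-first broadcasts by linear programming, which removes the divisibility constraint. Their line graph expansions preserve Moore-optimal latency but lose exact bandwidth optimality. Lemma 2 below is a case of their product theorem.

We also borrow three standard devices: the description of lamplighter distances by tours [11], the Praeger–Xu graphs [12], which include the lamp networks over a ring with a prime number of lamp values, and additive bases made of an interval and an arithmetic progression [13].

## III. PROBLEM DESCRIPTION

### A. Definitions

*1) Network:* A network is a finite, connected, simple, vertex-transitive graph. Each edge provides one link in each direction. We fix a reference node $o$ and write $|x|$ for the distance from $o$ to $x$. The cartesian product is denoted by $\square$.

*2) Optimal network:* A broadcast is optimal if, at each step $t$, every node receives exactly one copy of each datum originating at distance $t$, receives nothing else, and all links carry the same number of data. Data are indivisible. This is the setting of [1, Section V]. Such a broadcast lasts $D$ steps. A network which admits one is called *optimal*.

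*3) Distance polynomial:* Let $S_t(G)$ be the number of nodes with $|x|=t$, and let $F_G(z)=\sum_t S_t(G)z^t$. Then $F_{G\square H}=F_GF_H$. Congruences between polynomials are coefficientwise.

*4) Fractional balance:* The link from a neighbour $v$ to $o$ is *admissible* for $x$ if $v$ lies on a shortest path from $x$ to $o$. A network of degree $d$ is *fractionally balanced* if, for each $t\ge1$, the nodes at distance $t$ can each distribute a unit mass over their admissible links so that every link entering $o$ gets $S_t/d$.

### B. Properties

**Proposition 1:** A network $G$ of degree $d$ is optimal if and only if it is fractionally balanced and $F_G\equiv1 \pmod d$.

Proof: Necessity follows by observing the data received by $o$. Conversely, the demands $S_t/d$ are integers, so the integrality of network flows gives a balanced assignment of each node to a single admissible link. Copy this assignment to every receiver by an automorphism. By induction on $t$, each selected sender holds the required datum after step $t-1$. ∎

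**Lemma 1:** An arc-transitive network is fractionally balanced.

Proof: Let each node divide its mass equally among its admissible links. This rule is invariant under the stabilizer of $o$, which is transitive on the links entering $o$. ∎

**Lemma 2** ([10])**:** If $G_1$ and $G_2$ are fractionally balanced, so is $G=G_1\square G_2$.

Proof: Let $d_1,d_2$ be the degrees and $d=d_1+d_2$. We have
$$S_t(G)\ge S_t(G_1)+d_2S_{t-1}(G_1)\ge (d/d_1)S_t(G_1),$$
and likewise for $G_2$. Thus the nodes which can use only the links of $G_i$ do not exceed the share $d_iS_t(G)/d$ of these links. Let every other node give a common fraction $\theta$ to $G_1$ and $1-\theta$ to $G_2$, with $\theta\in[0,1]$ chosen to complete both shares. Within each factor, use its balanced distribution. ∎

## IV. MATHEMATICAL FOUNDATIONS

### A. Definitions

*1) Cyclotomic torus* [5]*:* Let $c\ge4$ be even, let $\zeta$ be a primitive $c$-th root of unity, and let $k\ge3$ be coprime to $c$. The network $B=B(c,k)$ has node set $V=\mathbb Z[\zeta]/(k)$. Two nodes are adjacent when they differ by a power of $\zeta$.

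Put $n=\varphi(c)\ge2$. Then $B$ contains the $k$-ary $n$-dimensional torus as a spanning subgraph, and equals it when $c$ is a power of 2. Since $\prod_{i=1}^{c-1}(1-\zeta^i)=c$ is invertible modulo $k$, the group $\langle\zeta\rangle$ acts freely on $V\setminus\{0\}$. Hence $B$ is arc-transitive of degree $c$, and $F_B\equiv1\pmod c$.

*2) Lamp network:* For $q\ge1$, the nodes of $L=L(B,q)$ are the pairs $(u,f)$ with $u\in V$ and $f:V\setminus\{u\}\to\{0,\dots,q\}$. Two nodes $(u,f)$ and $(u',f')$ are adjacent when $u,u'$ are adjacent in $B$ and $f=f'$ outside $\{u,u'\}$.

Thus a cursor moves in $B$, erases the value at the site it enters, and writes any value at the site it leaves. The reference node has its cursor at $0$ and all its values zero.

*3) Suitable triple:* A triple of positive integers $(c,e,q)$ is *suitable* if:
- $c\ge4$ is even and $q<e$,
- every prime factor of $e$ divides $c$, and every prime factor of $c$ divides $q$,
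- $2e$ divides both $qc$ and $q^2$.

### B. Properties

Let $v_p(j)$ be the exponent of the prime $p$ in $j$. We shall use the bound $v_p(j)\le j-2$, valid for $j\ge3$.

**Lemma 3:** Let $c$ be even, let every prime factor of $e$ divide $c$, and let $Y\equiv0\pmod c$ be an integer polynomial. If $a\ge1$ and $2e$ divides $ac$, then $(1+Y)^a\equiv1+aY\pmod{ce}$. In particular $(1+Y)^e\equiv1\pmod{ce}$.

Proof: Let $p$ divide $c$ and let $j\ge2$. From $j\binom aj=a\binom{a-1}{j-1}$, the exponent of $p$ in $\binom ajc^j$ is at least
$$v_p(a)+jv_p(c)-v_p(j)\ge v_p(ac^2/2)\ge v_p(ce).\qquad ∎$$

**Lemma 4:** The graph $L$ is arc-transitive, of degree $c(q+1)$ and order $k^n(q+1)^{k^n-1}$. For a node $(u,f)$, let $U$ be the set of sites outside $\{0,u\}$ where $f\ne0$. Then $|(u,f)|$ is the least length $\tau(U,u)$ of a walk in $B$ from $0$ to $u$ which visits all of $U$. The diameter of $L$ is at most $k^n+nk/2$.

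Proof: The degree and the order follow from the definition. The automorphisms of $B$ act on $L$. So does any permutation of the values at one site, applied whenever the cursor is elsewhere. Together they are transitive on nodes. The group $\langle\zeta\rangle$ and the permutations at site $0$ fix $o$, and together they are transitive on its neighbours.

A site never visited keeps the value $0$, so the distance is at least $\tau(U,u)$. Conversely, follow a walk through $U$ and write $f(w)$ whenever the cursor leaves a site $w\neq u$. This reaches $(u,f)$. For the diameter, follow a hamiltonian path of the spanning torus and then go to $u$. ∎

The next lemma shows that, modulo $ce$, the lamp network has the same spheres as a much smaller power of $B$.

**Lemma 5:** If $(c,e,q)$ is suitable, then $F_L\equiv F_B^{\,q+1}\pmod{ce}$.

Proof: Put $Y=F_B-1$. A pair $(U,u)$ corresponds to $q^{|U|}$ nodes if $u=0$. It corresponds to $(q+1)q^{|U|}$ nodes otherwise, because the value at site $0$ is then free. We add up the contributions to $F_L$.

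*Case 1:* $U=\emptyset$. The contribution is $1+(q+1)Y$.

*Case 2:* $U=\{w\}$. Here $\tau=|w|+|u-w|$, where $w$ and $u-w$ are arbitrary nonzero elements. The sum of $z^\tau$ over these pairs is $Y^2$, and the pairs with $u=0$ account for $Y(z^2)$. The contribution is
$$q(q+1)Y^2-q^2Y(z^2).$$
It vanishes modulo $ce$, which divides $qc^2$ and $q^2c$.

*Case 3:* $|U|\ge2$. The group $\langle\zeta\rangle$ permutes the pairs and preserves $\tau$. An orbit whose stabilizer has order $i$ contributes a multiple of $(c/i)q^{|U|}$. We claim that this is a multiple of $cq^2/2$, and hence of $ce$. This is clear for $i\le2$. If $i\ge3$, the stabilizer acts freely on $U$, so $|U|\ge i$. Every prime factor $p$ of $i$ divides $q$ and satisfies $v_p(i)\le i-2$. Thus $i$ divides $q^{|U|-2}$, which proves the claim.

Therefore $F_L\equiv1+(q+1)Y$. By Lemma 3, also $F_B^{\,q+1}\equiv(1+Y)(1+qY)\equiv1+(q+1)Y$. ∎

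## V. OPTIMAL NETWORKS OF LOGARITHMIC DIAMETER

### A. Even degrees with high prime powers

**Proposition 2:** Let $(c,e,q)$ be suitable. Then $G=L(B,q)\,\square\,B^{\square(e-q-1)}$ is optimal of degree $ce$. As $k\to\infty$, its diameter is at most $(1+o(1))\log_{q+1}N$.

Proof: The degree is $c(q+1)+c(e-q-1)=ce$. Lemmas 5 and 3 give $F_G\equiv F_B^{\,e}\equiv1\pmod{ce}$. Lemmas 1 and 2 give fractional balance, so Proposition 1 applies. Finally $D\le k^n+enk/2$ and $N\ge(q+1)^{k^n-1}$, with $n\ge2$. ∎

If $d\ge32$ is a power of 2, the triple $(4,d/4,d/8)$ is suitable. For $d=32$, the network is the product of a $k$-ary 6-dimensional torus and a five-valued lamp network over a $k$-ary 2-dimensional torus.

**Corollary 1:** Let $d$ be even and let $\rho$ be the product of its distinct prime factors. If $d>8\rho^6$, there is a suitable triple with $ce=d$ and $q\ge d/(2\rho^4)>d^{1/3}$.

Proof: Let $\mu_0^3$ be the largest cube dividing $d/\rho$. Then $\mu_0^3\ge d/\rho^3$, so $\mu_0>2\rho$. The least divisor $\mu$ of $\mu_0$ which exceeds $2\rho$ is at most $2\rho^2$. Take
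$$c=\rho\mu,\qquad e=d/(\rho\mu),\qquad q=2d/\mu^2.$$
Then $c$ divides $q$, we have $qc=2e\rho^2$, and $\mu>2\rho$ gives $q<e$. So the triple is suitable, and $q\ge d/(2\rho^4)>2d^{1/3}$. ∎

### B. Large degrees not divisible by 4

Let $d$ be large and not divisible by 4, and let $s\in\{d,d/2\}$ be its odd part. We attach a cyclic coordinate $y$ to an auxiliary network $\Lambda$. Until a time $T$, a ball will contain a multiple of $s$ values of $y$ above every node of $\Lambda$ except two, and these two will supply the residue 1. At time $T$, the cyclic coordinate fills up above all reached nodes at once.

The constants in $O$, $\Omega$ and $\asymp$ are absolute; in particular they do not depend on $d$, $k$ or $t$. Put
$$h=d^{1/10},\qquad a=\lceil h^6\rceil,\qquad b=\lceil h^7\rceil,\qquad M=s\lceil h^3\rceil\asymp ab.$$
Choose a prime $m\in(h^2,64h^2]$ which does not divide $d$. Bertrand's postulate gives six primes in this range, and at most four of them divide $d$.

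*1) The auxiliary network:* Let $k\ge5$ be coprime to $6d$, and let $L=L(B(6,k),m-1)$. It has degree $6m$, its order is odd and coprime to $d$, and $S_2(L)\ge m^2$. It contains a triangle, so by arc-transitivity every edge lies in one.

Put $T=\operatorname{diam}L+s+1$. Let $R_0$ be the circulant on $\mathbb Z_{4s(T-1)+1}$ with the 16 generators
$$i(s-1)+j,\qquad i,j\in\{\pm1,\pm2\}.$$
Let $R=R_0$ if $d$ is even. If $d$ is odd, let $R=R_0\square K_4$, with $K_4$ viewed as a Cayley graph of $\mathbb Z_2^2$. Put $\Lambda=L\square R$, and write its nodes as $w=(v,x)$.

The *type* of a step in $\Lambda$ is either the symbol $L$ or a generator of $R$. The two types $\pm2s$ are *special* and the others are *ordinary*.

**Lemma 6:** Let $t\ge2$ and $S=S_t(\Lambda)$.

a) Every $w=(v,x)$ with $|w|\le t$ is reached by a walk of length exactly $t$ whose first step has type $L$ if and only if $v\ne o$, and is ordinary unless $w=(o,\pm2st)$. For $t<T$, these two nodes are reached within $t$ steps only by $t$ special steps.

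b) $S_t(R)=O(S/m^2)$. Among the nodes with $|w|=t$, the set $A_L$ of those with $|v|\ge2$ has size $\asymp S$. For each generator $r$ of $R$, the set $A_r$ of those with $v\neq o$ and with $r$ admissible has size $\Omega(S/m)$.

c) If $j\le t\le T$, then $S_j(R)=O(S/m^2)$ and $S_j(\Lambda)=O(S)$.

d) If $t\ge T$, then $s$ divides $S$.

Proof: For $2\le t<T$, the sums of $t$ generators of $R_0$ are the integers $i(s-1)+j$ with $|i|,|j|\le2t$. They form the whole ball of radius $t$, and their number is $\min\{(4t+1)^2,4st+1\}$. Hence every edge of $R_0$ lies in a triangle and its diameter is $T-1$. Moreover $S_t(R_0)\asymp\min(t,s)$ for $1\le t<T$, and $S_t(R_0)=4s$ for $s\le t<T$.

The ball of radius $t-1$ contains the $\min(t,s-3)$ largest integers not exceeding $2s(t-1)$. Any positive generator moves all of them out of that ball. So every generator is admissible for a fraction $\Omega(1)$ of each sphere of positive radius. This property, the triangles and the order of magnitude of the spheres carry over to $R$.

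a) Triangles allow a nonempty walk to be lengthened by one step. If $v\ne o$, move the first step of type $L$ to the front. If $v=o$, take the walk inside $R$, whose steps commute. Two opposite special steps can be replaced by two opposite ordinary ones. So an ordinary step can be put first, unless all steps equal $2s$ or all equal $-2s$. The last assertion holds because $2s$ is the largest generator and $|R_0|>4st$.

b) We have $S\ge m^2S_{t-2}(R)$, and $R$ has bounded degree. This bounds $S_t(R)$ and shows that only $O(S/m)$ nodes of the sphere have $|v|\le1$. The number of nodes of the sphere with $v\neq o$ and $x\ne0$ is at least $16S_{t-1}(L)\ge S_t(L)/m$. It is also at least $6mS_{t-1}(R)\ge S_t(R)$. So it is $\Omega(S/m)$, and a fraction $\Omega(1)$ of these nodes belongs to $A_r$.

c) First, $S_j(R)=O(S_{t-2}(R))=O(S/m^2)$. Next, in $S_j(\Lambda)=\sum_iS_i(L)S_{j-i}(R)$, use $S_{j-i}(R)=O(S_{t-i}(R))$ for $i\ge1$.

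d) Modulo $s$, the polynomial $F_R$ has degree at most $s$. So $F_LF_R$ has degree less than $T$ modulo $s$. ∎

*2) The offsets:* Let $\gamma(g)$ count the integers in $[0,g)$ which are not multiples of $a$. This function increases by steps of 0 or 1, so we can choose $g\le g'=O(d)$ with
$$2\gamma(g)\equiv1,\qquad 4\gamma(g')\equiv1\pmod s.\tag{1}$$
Put $g_\sigma=g$ for an ordinary type $\sigma$ and $g_\sigma=g'$ for a special one. Define
$$P^+=\{y\in[-M/2,M]:y\equiv M \pmod a\},\qquad P=P^+\cup(-P^+)\cup\{0\}.$$
Let $J_\sigma$ consist of the $\ell_\sigma$ consecutive integers ending at $M-g_\sigma$, and let
$$O_\sigma=P\cup J_\sigma\cup(-J_\sigma).$$

We choose the lengths so that $\ell_r=\ell_{-r}$ and
$$6m|O_L|+\sum_r|O_r|=d.\tag{2}$$
Start with $\ell_r=b$ for every generator $r$, and take $\ell_L$ maximal such that the left side is at most $d$. The deficit is less than $12m$. Each $|O_\sigma|$ is odd, and grows by 0 or 2 when $\ell_\sigma$ grows by 1. If $d$ is even, the deficit is a multiple of 4 and is removed by lengthening one pair $J_r=J_{-r}$. If $d$ is odd, the deficit is even and is removed by lengthening $J_r$ for one generator of $K_4$. In both cases
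$$|P|\asymp\ell_r\asymp h^7,\qquad \ell_L\asymp h^8,\qquad J_\sigma\subset[M/2,M].$$

*3) The network:* Since $|\Lambda|$ is coprime to $s$, there is an odd $K$ with
$$2(T-1)M<K\le2(T-1)M+2s,\qquad K|\Lambda|\equiv1\pmod s.$$
The nodes of $G$ are the pairs $(w,y)$ with $w\in\Lambda$ and $y\in\mathbb Z_K$, where we represent $y$ by an integer with $|y|<K/2$. A step in $G$ makes a step of some type $\sigma$ in $\Lambda$ and adds an element of $O_\sigma$ to $y$.

By (2), $G$ has degree $d$. The automorphisms of $L$ and the translations of $R$ and $\mathbb Z_K$ make it vertex-transitive.

For $t\ge2$, define the set of integers
$$\Phi_t(g)=\{y:|y|\le tM-g\}\cup\{y:|y|\le tM,\ |y|\equiv tM \pmod a\}.$$
It has $2tM+1-2\gamma(g)$ elements. The *class* $\kappa(y)\in\mathbb Z_a$ is $|y|-(t-1)M$ if $|y|\ge M/2$, and $|y|+(t-1)M$ otherwise. Call $y$ *extreme* for $\sigma$ if $|y|>tM-g_\sigma-\ell_\sigma$.

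**Lemma 7:** Let $t\ge2$ and let $y\ge0$ belong to $\Phi_t(g_\sigma)$.

a) If $y$ is extreme for $\sigma$, then $y-(t-1)M\in O_\sigma$.

b) Otherwise, $y-\delta$ is a sum of $t-1$ elements of $P$ for every $\delta\in J_\sigma$ with $\delta\equiv\kappa(y)\pmod a$.

Moreover, $O_{\sigma_1}+\dots+O_{\sigma_t}=\Phi_t(\min_i g_{\sigma_i})$ for any types $\sigma_1,\dots,\sigma_t$.

Proof: In a), the difference lies in $J_\sigma$ or in $P^+$. For b), the sums of $t-1$ elements of $P^+$ include all integers of $[-M/2,(t-1)M]$ congruent to $(t-1)M$ modulo $a$. This covers $y-\delta$ when $y\ge M/2$, and $\delta-y$ when $y<M/2$.

Since the sets are symmetric and $\ell_\sigma\ge a$, parts a) and b) give one inclusion in the last assertion. For the other, if a sum exceeds $tM-\min_i g_{\sigma_i}$, each term exceeds $M-\min_i g_{\sigma_i}$ and so lies in $P^+$. ∎

**Lemma 8:** The graph $G$ is connected, its diameter is at most $\operatorname{diam}L+T$, and $F_G\equiv1\pmod d$.

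Proof: We first show that every ball has size 1 modulo $s$. This is clear for radii 0 and 1.

*Case 1:* $2\le t<T$. By Lemmas 6a and 7, the ball of radius $t$ consists of $\Phi_t(g')$ above the two nodes $(o,\pm2st)$, and of $\Phi_t(g)$ above every other $w$ with $|w|\le t$. Shorter walks add nothing, since they give $|y|\le(t-1)M$. No two of these integers coincide modulo $K$. By (1), $|\Phi_t(g)|\equiv0$ and $2|\Phi_t(g')|\equiv1\pmod s$.

*Case 2:* $t\ge T$. Now $\Phi_t(g')$ covers $\mathbb Z_K$, so the ball is $\{w:|w|\le t\}\times\mathbb Z_K$. By Lemma 6d, its size is congruent to $|\Lambda|K\equiv1$. This also gives connectivity and the diameter bound.

Thus $s$ divides $S_t(G)$ for $t\ge1$. If $d=2s$, the order $N$ of $G$ is odd. The number of unordered pairs at distance $t$ is $NS_t(G)/2$, so $S_t(G)$ is also even. ∎

**Lemma 9:** The network $G$ is fractionally balanced.

Proof: The case $t=1$ is trivial. Fix a nonempty sphere of radius $t\ge2$ and call its nodes *sources*. Put $\nu=S_t(G)$, $\lambda=\nu/d$ and $S=S_t(\Lambda)$.

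For $\delta\ge0$ in $O_\sigma$, the *port* $(\sigma,\delta)$ groups the links entering $o$ from the neighbours reached with type $\sigma$ and offset $\pm\delta$. Its capacity is $\lambda$ times its number of links. The stabilizer of $o$ in $\operatorname{Aut}L$ and the map $y\mapsto-y$ generate a group which is transitive on each port. It therefore suffices to fill every port exactly, using admissible links, and then to average over this group.

*Case 1:* $t>T$. The sources are all $(w,y)$ with $|w|=t$, and an admissible step of $\Lambda$ is admissible with every offset. Each generator $r$ has total capacity $\asymp\nu/h^3$. By Lemma 6b, the sources with $v=o$ have mass $O(\nu/h^4)$, so they can be assigned to admissible generators. The sources above $A_r$ have mass $\Omega(\nu/h^2)$, so a fraction $O(1/h)$ of them fills the rest of the capacity of $r$. The remaining mass has $v\ne o$ and fills the ports of type $L$.

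*Case 2:* $2\le t\le T$. We use the description of the balls in Lemma 8. Above each of the $S$ nodes with $|w|=t$ there are $\asymp tM$ sources, with $O(tb)$ in each class. By Lemma 6c, there are $O(tS)$ nodes with $|w|<t$. Above each of them there are $O(M)$ sources, with $O(b)$ in each class. Hence
$$\nu\asymp tSM,\qquad \nu/a\asymp tSb,\qquad \lambda\asymp tSh^3.$$

The *column* $\kappa$ is the set of ports $(L,\delta)$ with $\delta\in J_L$ and $\delta\equiv\kappa \pmod a$. The other ports of type $L$ are called *hubs*. There are $\asymp b$ hubs, and their offsets lie in $P$. Most of the mass will go to the columns, and the hubs will absorb the differences between columns.

*Step 1: constrained sources.* For each source $(w,y)$, take a walk given by Lemma 6a and let $\sigma$ be its first type. Then $y\in\Phi_t(g_\sigma)$.

If $y$ is extreme for $\sigma$, assign the source to $(\sigma,|y|-(t-1)M)$, as Lemma 7a allows. Each port gets at most two such sources for each $w$, hence $O(tS)=O(\lambda/h^3)$ in all.

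If $y$ is not extreme and $v=o$, divide the source equally among the $\asymp h$ ports given by Lemma 7b. By Lemma 6c, each class contains $O(\nu/(ah^4))$ such sources. Each port therefore gets $O(\nu/(ah^5))=O(\lambda/h)$.

Every port still has at least half of its capacity free. Every remaining source has $v\ne o$ and, by Lemma 7b, may use any port of the column $\kappa(y)$.

The remaining masses of the classes differ by $O(\nu/(ah^2))$. Indeed, if $t\ge3$ or $|w|=t$, the remaining values of $y$ above $w$ form at most two intervals with $O(d/a)$ points deleted. These nodes give a total difference $O(tSd/a)=O(\nu/(ah^3))$. If $t=2$, the $O(m)$ other nodes add $O(mb)=O(\nu/(ah^2))$, since $S\ge m^2$.

The free capacities of the columns also differ by $O(\nu/(ah^2))$. Their numbers of ports differ by at most one, which accounts for $O(\lambda m)=O(\nu/(ah^2))$. The extreme sources account for $O(tS\ell_L/a)=O(\nu/(ah^5))$.

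*Step 2: ports of $R$.* For the offset $\delta$ of a hub or of a port of $R$, define
$$Z(\delta)=\begin{cases}\{y:|y|\le(t-2)M-g'\}&\text{if }t\ge3,\\ \delta-J_L&\text{if }t=2,\ \delta\in P,\\ \delta-(P\cap[0,M])&\text{if }t=2,\ \delta\notin P.\end{cases}$$
For such a port $(\sigma,\delta)$, all elements of $A_\sigma\times Z(\delta)$ are sources which were not assigned in Step 1, and they may use this port. For $t\ge3$, admissibility follows from Lemma 7. For $t=2$, it holds because the other step has type $L$ and $y-\delta\in O_L$.

For each $y$, summing over these ports of one fixed type gives
$$\sum_{\delta:\,y\in Z(\delta)}\frac1{|Z(\delta)|}=O\Big(\frac1{ta}\Big).\tag{3}$$
Indeed, the three lines of the definition give respectively $O(b)$ terms of size $O(1/(tM))$, $O(\ell_L/a)$ terms of size $1/\ell_L$, and $O(b/a)$ terms of size $O(1/b)$.

Fill each port $(r,\delta)$ by drawing its free capacity, which is at most $2\lambda$, uniformly from $A_r\times Z(\delta)$. By (3), the ports of $r$ take from each source a mass
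$$O\Big(\frac{\lambda}{ta|A_r|}\Big)=O\Big(\frac{S}{h^3|A_r|}\Big),$$
which is $O(1/h)$ by Lemma 6b. A class has $O(tb|A_r|)$ sources above $A_r$, and there are at most 19 generators. So each class loses $O(\nu/(ah^3))$.

*Step 3: hubs and columns.* Let $E_\kappa$ be the remaining mass of class $\kappa$ minus the free capacity of column $\kappa$. Total mass equals total capacity, so $E=\sum_\kappa E_\kappa$ is the free capacity of the hubs. Hence $E\asymp\lambda mb\asymp\nu/h$. By Steps 1 and 2, the numbers $E_\kappa$ differ by $O(\nu/(ah^2))$. For large $d$, they are therefore all positive and $\asymp E/a$.

A hub $(L,\delta)$ with free capacity $f_\delta$ draws the mass $f_\delta E_\kappa/E=O(\lambda m/a)$ from each class $\kappa$. It draws uniformly from the sources of that class in $A_L\times Z(\delta)$. Here $Z(\delta)$ is an interval much longer than $a$, so there are $\asymp S|Z(\delta)|/a$ such sources. By (3), each source loses $O(\lambda m/(Sta))=O(1/h)$.

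For large $d$, no source has thus given more than its unit mass. The hubs are now full and class $\kappa$ has lost exactly $E_\kappa$. What remains of this class exactly fills its column. ∎

**Proposition 3:** For every sufficiently large $d$ not divisible by 4, the network $G$ is optimal of degree $d$. As $k\to\infty$, its diameter is at most $(10+o(1))\log_dN$.

Proof: Optimality follows from Lemmas 8 and 9 and Proposition 1. Moreover $D\le2(k^2+k)+s+1$ and $N\ge m^{k^2-1}$, where $m>d^{1/5}$. ∎

### C. All large degrees

It remains to treat a large $d$ divisible by 4. Let $s$ be its odd part.

*Case 1:* $s\ge d^{1/7}$. Take a network of degree $2s$ from Proposition 3 and form its cartesian power with exponent $d/(2s)$. This exponent is a power of 2, so the result is optimal by Lemmas 2 and 3 and Proposition 1. Taking a power does not change $D/\log N$. Hence $D\le(70+o(1))\log_dN$.

*Case 2:* $s<d^{1/7}$. Then $\rho\le2s$, so $d>8\rho^6$ when $d$ is large. Corollary 1 and Proposition 2 give $D\le(3+o(1))\log_dN$.

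The results of this section are gathered in the following statement, where $o(1)$ refers to $N\to\infty$ with $d$ fixed.

**Theorem:** There is an absolute constant $d_0$ for which the following holds. In each case below, there are infinitely many vertex-transitive networks of degree $d$ with an optimal all-to-all broadcast whose number of steps $D$ satisfies the stated bound.

a) If $d\ge d_0$, then $D\le71\log_dN$.

b) If $d\ge32$ is a power of 2, then $D\le(1+o(1))\log_{d/8+1}N$.

c) If $d$ is even and $d>8\rho^6$, where $\rho$ is the product of the distinct prime factors of $d$, then $D\le(1+o(1))\log_{d/(2\rho^4)}N$.

## VI. CONCLUSION

Exact balance at every step does not force a polynomial number of steps, and among large degrees it does not restrict the arithmetic form of the degree. Optimal networks come within an absolute constant factor of the Moore bound. This factor tends to 1 along the powers of 2, and more generally along even degrees with $\rho=d^{o(1)}$.

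These are existence results. The threshold $d_0$ was not computed and is very large, the constant 71 was not optimized, and the networks are too large for direct use. Three questions remain open: whether small degrees such as 3 or 4 allow a logarithmic diameter, whether the factor can tend to 1 along all degrees, and whether optimal networks of fixed degree can be expanders.
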